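# Newton-type rates at singular minimizers of structured convex functions: Gevrey data and optimal evaluation bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $\mathcal U$-Newton method for a partly smooth convex function converges quadratically when the $\mathcal U$-Hessian at the minimizer $\bar x$ is nonsingular. This paper studies what can be achieved with no assumption on that Hessian and no growth condition. Suppose that $0\in\operatorname{ri}\partial f(\bar x)$ and that the data are Gevrey. A safeguarded $\mathcal U$-Newton method, started on the active manifold near $\bar x$, then reaches objective accuracy $\varepsilon$ in $O(\log\log(1/\varepsilon))$ evaluations. The same bound holds from any starting point for convex compositions of a known locally Lipschitz semialgebraic function with a Gevrey map. More generally, we find the best rate of deterministic methods, up to a constant factor in the number of evaluations, on every Denjoy–Carleman class with a log-convex weight $m_j\ge (j!)^2$. Among these classes, the doubly logarithmic bound is attainable exactly on those contained in a Gevrey class. All bounds are asymptotic and count evaluations only.

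## 1. Introduction

### 1.1. Motivation

Near a nondegenerate minimizer, Newton's method doubles the number of correct digits at each step. It therefore reaches accuracy $\varepsilon$ in $O(\log\log(1/\varepsilon))$ evaluations. Miller and Malick [15] obtained this rate for a nonsmooth convex function $f$ that is partly smooth [12] relative to a manifold $\mathcal M$ through a minimizer $\bar x$. They showed that three methods take the same direction on $\mathcal M$: the Newton method built on the $\mathcal U$-Lagrangian [11], the Riemannian Newton method, and sequential quadratic programming (SQP) with least-squares multipliers. Quadratic convergence of $\mathcal U$-Newton follows, provided the $\mathcal U$-Hessian at $\bar x$ is nonsingular.

This proviso cannot simply be deleted: on $t^4$, a Newton step only multiplies $t$ by $2/3$. We ask whether the *rate* survives when the method is suitably safeguarded.

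Later Newton methods on active manifolds retain a second-order nondegeneracy condition [1, 2, 13]. Singular Hessians have been treated under the Polyak–Łojasiewicz inequality [17], under Hölderian error bounds [10], and with higher-order models under uniform convexity [6, 19] or polynomial growth [7]. For convex functions, each of these hypotheses entails a local inequality

$$f(x)-f(\bar x)\ \ge\ \kappa\,\operatorname{dist}(x,\operatorname{argmin}f)^q \qquad(\kappa>0,\ q<\infty). \tag{1.1}$$

Analytic data satisfy (1.1), but smooth data need not. Without (1.1), the best published general guarantee we know is the linear rate of cutting-plane methods [16].

We dispense with (1.1). Suppose that the $j$th derivatives of the data are bounded by $C^{j+1}j!\,m_j$, where $(m_j)$ is log-convex, $m_0=1$ and $m_j\ge(j!)^2$. Put $\omega(t)=\inf_j m_jt^j$. Theorem 4.6 gives a method whose objective error after $k$ evaluations satisfies, for some $\theta\in(0,1)$ and all large $k$,

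$$e_k\ \le\ \omega(\theta^k). \tag{1.2}$$

It applies in two situations.

- The function $f$ is partly smooth, $0\in\operatorname{ri}\partial f(\bar x)$, and the method starts on $\mathcal M$ near $\bar x$. If the $\mathcal U$-Hessian happens to be nonsingular, the method performs exactly the $\mathcal U$-Newton iteration of [15].
- The function $f$ is convex and is the composition of a known locally Lipschitz semialgebraic function with a smooth map. This covers convex finite max-functions and maximum eigenvalue functions. The starting point is arbitrary, and neither transversality nor strict complementarity is needed.

For Gevrey data, (1.2) is the doubly exponential rate of Newton's method. Section 5 shows that no deterministic method improves on (1.2), except in the value of $\theta$. It also shows that the relative interior condition is needed by methods that see $f$ only on $\mathcal M$.

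Section 2 reduces both situations to a single one. Section 3 proves a substitute for (1.1): polynomial growth always holds away from a certain affine subspace, and that subspace contains large discs of almost minimizers. Section 4 exploits this geometry without identifying the subspace.

### 1.2. Notation and assumptions

*Basic notation.* We write $B(x,r)$ for a closed ball. A *$d$-disc* is a closed ball in a $d$-dimensional affine subspace; a point counts as a $0$-disc of any radius. "For small $t$" means for all sufficiently small $t>0$. The letter $C$ denotes constants that may change from line to line.

*Smoothness classes.* "Smooth" means $C^\infty$.

**Definition 1.1.** *A* weight *is a sequence $m=(m_j)_{j\ge0}$ with $m_0=1$, $m_j^2\le m_{j-1}m_{j+1}$ and $m_j\ge(j!)^2$. A smooth map $c$ is of* class $\mathcal C(m)$ *near a point if, on some neighborhood and for some $C$,*
$$\|\mathrm D^jc(x)\|\le C^{j+1}\,j!\,m_j\qquad\text{for all } j\ge0 .$$
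*It is* Gevrey *if this holds with $m_j=(j!)^s$ for some $s\ge2$.*

Every smooth map is locally of class $\mathcal C(m)$ for some weight. These Denjoy–Carleman classes contain the analytic maps, are stable under composition, and satisfy the inverse and implicit function theorems [3, Sect. 4].

The function $\omega(t)=\inf_{j\ge0}m_jt^j$ is nondecreasing, at most $1$, and $O(t^j)$ for every $j$. Since $m_j\ge1$ and $j!\,a^j\ge e^{-1/a}$ for $a>0$, it satisfies

$$\omega(t^N)\le\omega(t)^N\quad(N\ge1),\qquad\qquad \omega(t)\ge\exp(-2/\sqrt t\,). \tag{1.3}$$

*Partial smoothness.* For a convex $f$, let $\mathcal V(x)$ be the subspace parallel to $\operatorname{aff}\partial f(x)$, and let $\mathcal U(x)=\mathcal V(x)^\perp$. Let $\mathcal M$ be a manifold given near $\bar x$ by $\Phi(x)=0$, where $\Phi$ is smooth with surjective derivative. We call $f$ *partly smooth* around $\bar x$ if, at the points $x\in\mathcal M$ near $\bar x$:

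- $f$ agrees on $\mathcal M$ with a smooth function $\bar f$;
- $\mathcal V(x)$ is the normal space to $\mathcal M$;
- the restriction of $\partial f$ to $\mathcal M$ is continuous.

The $\mathcal U$-gradient $g_{\mathcal U}(x)$ is the shortest vector of $\operatorname{aff}\partial f(x)$. It is continuous on $\mathcal M$ [15, Lemmas 2.4 and 2.11].

For $x\in\mathcal M$ near $\bar x$, the points of $\mathcal M$ near $x$ are exactly the points
$$\varphi_x(u)=x+u+v(x,u),\qquad u\in\mathcal U(x)\text{ small}.$$
Here $v(x,u)\in\mathcal V(x)$ is smooth in $(x,u)$ around $(\bar x,0)$ and is $O(\|u\|^2)$ [15, Th. 2.2].

The $\mathcal U$-Hessian is $H(x)=\nabla^2(f\circ\varphi_x)(0)$. The $\mathcal U$-Newton direction and update are
$$h(x)=-H(x)^{-1}g_{\mathcal U}(x),\qquad N(x)=\varphi_x(h(x)).$$

*Assumptions.* Throughout, $f:\mathbb R^n\to\mathbb R$ is convex, $\bar x$ is a minimizer, not necessarily unique, and $m$ is a weight. The upper bounds require *one* of the following assumptions.

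**Assumption 1.2 (Partly smooth case).** *The function $f$ is partly smooth around $\bar x\in\mathcal M$, the maps $\bar f$ and $\Phi$ are of class $\mathcal C(m)$ near $\bar x$, and $0\in\operatorname{ri}\partial f(\bar x)$.*

**Assumption 1.3 (Composite case).** *We have $f=\sigma\circ c$, where $\sigma:\mathbb R^l\to\mathbb R$ is locally Lipschitz and semialgebraic, and $c:\mathbb R^n\to\mathbb R^l$ is smooth and of class $\mathcal C(m)$ near $\bar x$.*

*Example 1.4 (A flat minimizer).* Define $\psi$ by $\psi''(t)=\exp(-1/t^2)$ and $\psi(0)=\psi'(0)=0$, and let
$$f(x)=\max\{x_1,\ -x_1+2x_2^4+2\psi(x_3)\}.$$
Both assumptions hold at $\bar x=0$ with Gevrey data and $\mathcal M=\{x_1=x_2^4+\psi(x_3)\}$. The $\mathcal U$-Hessian at $0$ vanishes, and (1.1) fails for every $q$.

*Example 1.5 (Eigenvalues and convex programs).* Assumption 1.3 covers convex functions $\lambda_{\max}\circ c$, with $c$ taking symmetric matrix values. It also covers the exact penalty $f_0+\pi\sum_i\max\{f_i,0\}$ of a smooth convex program, whose active constraint gradients may be dependent.

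### 1.3. Evaluations and rates

Our starting point is the following result.

**Theorem 1.6 (Miller and Malick [15, Ths. 4.7 and 5.1]).** *Let $f$ be partly smooth around $\bar x$, with $H(\bar x)$ nonsingular. For $x\in\mathcal M$ near $\bar x$, the vector $h(x)$ is also the Riemannian Newton direction and the SQP direction with least-squares multipliers. Moreover $\|N(x)-\bar x\|\le C\|x-\bar x\|^2$.*

In the partly smooth case, an *evaluation* produces one point $\varphi_x(u)$ together with $f$, $g_{\mathcal U}$ and $H$ there, or reports that $u$ is outside the domain of $\varphi_x$. This is the information used by one $\mathcal U$-Newton iteration. In the composite case, $\sigma$ is known and an evaluation returns one value of $c$. We denote by $e_k$ the least value of $f-f(\bar x)$ over the first $k$ evaluations.

Our results concern objective values, not distances to $\bar x$. The work between evaluations is not counted. It includes minimizing semialgebraic models and computing centroids, and we make no claim of practical efficiency. Constants depend on the problem, its dimension and the starting point.

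## 2. The $\mathcal U$-Lagrangian near a Singular Minimizer

In the partly smooth case we freeze the $\mathcal{VU}$-decomposition at the starting point. We must check that this gives a convex function on a ball large enough to reach $\bar x$. The first step is a uniform version of [15, Th. 2.12], proved by the same separation argument.

**Lemma 2.1 (Short vectors are subgradients).** *Under Assumption 1.2, there is $\beta>0$ such that, for all $x\in\mathcal M$ near $\bar x$,*
$$\operatorname{aff}\partial f(x)\cap B(0,\beta)\subset\partial f(x).$$

*Proof.* Otherwise there are $x_k\to\bar x$ in $\mathcal M$ and $s_k\to0$ with $s_k\in\operatorname{aff}\partial f(x_k)\setminus\partial f(x_k)$. Separation gives unit vectors $\nu_k\in\mathcal V(x_k)$ with $\nu_k^\top(g-s_k)\le0$ for all $g\in\partial f(x_k)$.

Along a subsequence, $\nu_k$ tends to a unit vector $\nu\in\mathcal V(\bar x)$. Continuity of $\partial f$ on $\mathcal M$ yields $\nu^\top g\le0$ for all $g\in\partial f(\bar x)$. But $0\in\operatorname{ri}\partial f(\bar x)$, so $\partial f(\bar x)$ contains a positive multiple of $\nu$. This is a contradiction. □

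**Theorem 2.2 (Convex reduction).** *Under Assumption 1.2, there is $R_0>0$ with the following property. For $x_0\in\mathcal M$ near $\bar x$, the function $F=f\circ\varphi_{x_0}$ is convex and locally of class $\mathcal C(m)$ on $\{u\in\mathcal U(x_0):\|u\|<R_0\}$. It attains its minimum $f(\bar x)$ at the projection of $\bar x-x_0$ onto $\mathcal U(x_0)$.*

*Proof.* The regularity follows from the implicit function theorem in $\mathcal C(m)$, applied to $\Phi(x_0+u+v)=0$. The last assertion holds because $\varphi_{x_0}$ maps that projection to $\bar x$.

Let $x=\varphi_{x_0}(u)$. As $(x_0,u)\to(\bar x,0)$, we have $\mathcal U(x_0)\to\mathcal U(\bar x)$, $\mathcal V(x)\to\mathcal V(\bar x)$ and $g_{\mathcal U}(x)\to0$. Hence $g_{\mathcal U}(x)+\mathcal V(x)$ meets $\mathcal U(x_0)$ in a single point $s$, and $s\to0$. By Lemma 2.1, $s\in\partial f(x)$ when $R_0$ and $\|x_0-\bar x\|$ are small. Therefore
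$$f(x_0+u'+v')\ge F(u)+s^\top(u'-u)\qquad\text{for all }u'\in\mathcal U(x_0),\ v'\in\mathcal V(x_0).$$
Taking $v'=v(x_0,u')$ shows that $F$ has a supporting affine function at every $u$. Thus $F$ is convex. □

Taking $u'=u$ in the last display shows that $F$ is the $\mathcal U$-Lagrangian at $x_0$ for the dual parameter $g_{\mathcal U}(x_0)$.

Both assumptions now lead to the following setting, which is in force in Sections 3, 4.1 and 4.2.

**Assumption 2.3 (Reduced problem).** *The function $F=\sigma\circ c$ is convex on an open convex set $\Omega\subset\mathbb R^p$, and has a minimizer $\bar z$ with value $F^*$. The function $\sigma$ is locally Lipschitz and semialgebraic. The map $c$ is smooth on $\Omega$ and of class $\mathcal C(m)$ near $\bar z$. The number $R>0$ satisfies $\|\bar z\|\le R/2$ and $B(0,2R)\subset\Omega$.*

In the partly smooth case, take $\sigma$ to be the identity and $c=f\circ\varphi_{x_0}$. Fix $R<R_0/2$ and require $\|x_0-\bar x\|\le R/2$. In the composite case, take $F(z)=f(x_0+z)$ and $R$ large. In both cases $R$ can be an integer power of $2$. We disregard the trivial case $p=0$.

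## 3. Flat Directions

Write $S(\delta)=\{z\in B(0,2R):F(z)\le F^*+\delta\}$. In the proofs of this section we translate so that $\bar z=0$ and $F^*=0$. Then $S(\delta)\subset B(0,D)$ with $D=3R$.

We use three facts from real algebraic geometry.

- *Tarski–Seidenberg theorem* [4, Sect. 2.2]. Projections of semialgebraic sets are semialgebraic. A semialgebraic subset of $\mathbb R$ is a finite union of points and intervals.
- *Finiteness theorem* [4, Th. 2.7.2]. A closed semialgebraic set is a finite union of sets, each defined by finitely many non-strict polynomial inequalities.
- *Łojasiewicz inequality* [4, Cor. 2.6.7]. If two continuous semialgebraic functions $a,b$ have the same zeros on a compact semialgebraic set, then $|a|^\nu\le C|b|$ there for some integer $\nu\ge1$.

### 3.1. Growth away from an affine subspace

**Theorem 3.1 (Flat subspace).** *There are an affine subspace $A\ni\bar z$, of dimension $d\ge0$, and an integer $q\ge1$ such that:*

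*(i) for small $\delta$, every $z\in S(\delta)$ satisfies $\operatorname{dist}(z,A)\le\delta^{1/q}$;*

*(ii) for every integer $\Lambda\ge1$ and small $t$, the set $A\cap B(\bar z,t)$ contains a $d$-disc of radius $t^2$ on which $F-F^*\le t^\Lambda$.*

*Proof.* Put $\Delta_0=1$ and, for $1\le i\le p$,
$$\Delta_i(\delta)=\max\{\|w_1\wedge\dots\wedge w_i\| : w_1,\dots,w_i\in S(\delta)\},$$
where the norm is the volume of the parallelotope spanned by the $w_j$. Let $d$ be the largest index such that

$$\text{for every }\eta>0,\qquad \Delta_d(\delta)\ge\delta^\eta\quad\text{for small }\delta. \tag{3.1}$$

*Step 1: if $d<p$, there is $a>0$ such that $\Delta_{d+1}(\delta)\le\delta^a$ for small $\delta$.*

Suppose not. Then we can choose $\delta_k$ with $t_k:=\delta_k^{1/k}\to0$ and $\Delta_{d+1}(\delta_k)>t_k$. Multiply a maximizing tuple by $t_k$. By convexity, the resulting vectors satisfy
$$\|w_j\|\le Dt_k,\qquad F(w_j)\le t_k^k,\qquad\|w_1\wedge\dots\wedge w_{d+1}\|\ge t_k^{d+2}.$$

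Fix $N$. Let $F_N$ be the composition of $\sigma$ with the Taylor polynomial of degree $N$ of $c$ at $0$. Then $F_N$ is semialgebraic and $F(z)-F_N(z)=O(\|z\|^{N+1})$. Consider the set of $t>0$ for which there exist $w_1,\dots,w_{d+1}$ with
$$\|w_j\|\le Dt,\qquad F_N(w_j)\le t^N,\qquad\|w_1\wedge\dots\wedge w_{d+1}\|\ge t^{d+2}.$$
This set is semialgebraic and contains $t_k$ for large $k$. It therefore contains all small $t$.

Consequently $\Delta_{d+1}(2t^N)\ge t^{d+2}$ for small $t$. Since $N$ is arbitrary, the index $d+1$ satisfies (3.1), a contradiction.

*Step 2: proof of (i).*

If $d=p$, take $A=\mathbb R^p$. If $d=0$, take $A=\{0\}$ and use Step 1. Otherwise, let $E_\delta$ be the span of a maximizing tuple for $\Delta_d(\delta)$. For small $\delta$ and $z\in S(\delta)$,
$$\operatorname{dist}(z,E_\delta)\le\Delta_{d+1}(\delta)/\Delta_d(\delta)\le\delta^{3a/4}.$$

Expand a unit vector of $E_{\delta/2}$ in the tuple that spans this subspace. By Cramer's rule, its coefficients are at most $D^{d-1}/\Delta_d(\delta/2)$ in absolute value. The tuple lies in $S(\delta)$, so by (3.1) the unit vector is within $\delta^{a/2}$ of $E_\delta$ for small $\delta$. The two subspaces have equal dimension, so their orthogonal projectors differ by at most $\delta^{a/2}$.

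Along $\delta=2^{-k}$, the projectors thus converge to the projector onto a $d$-dimensional subspace $A$, with error $O(\delta^{a/2})$. Hence $\operatorname{dist}(\cdot,A)=O(\delta^{a/2})$ on $S(\delta)$ for these $\delta$. By monotonicity of $S$, the same holds for all small $\delta$. Any integer $q>2/a$ gives (i).

*Step 3: proof of (ii).*

We may assume $d\ge1$. Take $\delta=t^{q(\Lambda+1)}$ and project a maximizing tuple for $\Delta_d(\delta)$ onto $A$. By (i), each vector moves by at most $t^{\Lambda+1}$.

Consider the simplex whose vertices are $0$ and the projected vectors. Since $F$ is convex and locally Lipschitz, $F=O(t^{\Lambda+1})$ on this simplex. By (3.1), its $d$-volume is at least $t^{1/2}$ for small $t$. Its diameter is bounded, so it contains a $d$-disc of radius $t^{1/2}/C$. Multiplying this disc by $t/D$ does not increase $F$, and (ii) follows. □

*Remark 3.2.* For a smooth convex function, the directions in which it vanishes to a given order form a subspace. This observation underlies Schulz's normal form in the finite type case [18]. Theorem 3.1 is a counterpart for nonsmooth compositions of possibly infinite type. In Example 1.4, $A$ is the $x_3$-axis.

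### 3.2. Large discs of almost minimizers

In Theorem 3.1(ii), the range of admissible $t$ depends on $\Lambda$ in an uncontrolled way, so that statement gives no rate. The next result uses a single value of $\Lambda$ to obtain a bound governed by the weight.

**Theorem 3.3 (Quantitative flatness).** *There is an integer $N$ such that, for small $t$, the set $A\cap B(\bar z,t)$ contains a $d$-disc of radius $t^N$ on which $F-F^*\le\omega(t)$.*

*Proof.* We may assume $d\ge1$. By the finiteness theorem,
$$\{\sigma\le0\}=\bigcup_i\bigcap_j\{P_{ij}\ge0\}$$
for finitely many polynomials $P_{ij}$. Put $\zeta=\min_i\max_j\max\{-P_{ij},0\}$. The continuous semialgebraic functions $\zeta$ and $\max\{\sigma,0\}$ have the same zeros. Since $F\ge0$, the Łojasiewicz inequality on a ball around $c(0)$ gives an integer $\nu$ such that, near $0$,

$$(\zeta\circ c)^\nu\le C\,F\qquad\text{and}\qquad F^\nu\le C\,\zeta\circ c. \tag{3.2}$$

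Let $g_{ij}$ be the restriction of $P_{ij}\circ c$ to $A$. It is of class $\mathcal C(m)$ near $0$. Call it *flat* if its Taylor series at $0$ vanishes. In that case, Taylor's formula at the best order gives

$$|g_{ij}|\le C\,\omega(Ct)\qquad\text{on }A\cap B(0,t). \tag{3.3}$$

Let $G$ be the product of the $g_{ij}$ that are not flat, with $G=1$ if there are none. The Taylor series of $G$ is nonzero. So there are an integer $k\ge0$ and a unit vector $e\in A$ such that $|\partial_e^kG|$ is bounded away from zero near $0$.

Let $\mathcal D_t$ be the disc of Theorem 3.1(ii) for $\Lambda=\nu(2k+2)$. Form the $k$th finite difference of $G$ in the direction $e$, starting at the center of $\mathcal D_t$, with step $t^2/(2k+2)$. By the mean value theorem, its absolute value is at least $t^{2k}/C$. Hence one of its nodes $z_t$ satisfies $|G(z_t)|\ge t^{2k}/C$, and $z_t$ is within $t^2/2$ of the center.

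Let $\mathcal D_t'\subset\mathcal D_t$ be the $d$-disc of radius $t^{2k+3}$ around $z_t$. The factors of $G$ are bounded and Lipschitz near $0$. So, for small $t$,

$$|g_{ij}|\ge t^{2k+1}\quad\text{on }\mathcal D'_t\quad\text{whenever }g_{ij}\text{ is not flat}. \tag{3.4}$$

Take $z\in\mathcal D_t'$. The first inequality of (3.2) gives $\zeta(c(z))\le Ct^{2k+2}$. Thus there is an index $i$ with $g_{ij}(z)\ge-Ct^{2k+2}$ for all $j$. For this $i$, (3.4) forces every non-flat $g_{ij}$ to be positive at $z$, and the flat ones obey (3.3). Hence $\zeta(c(z))\le C\omega(Ct)$. The second inequality of (3.2) then gives
$$F(z)^\nu\le C\,\omega(Ct).$$

Finally put $t=s^{2(\nu+1)}$. For small $s$, (1.3) yields
$$C\omega(Ct)\le C\omega(s^{\nu+1})\le C\omega(s)^{\nu+1}\le\omega(s)^\nu .$$
So $F\le\omega(s)$ on a $d$-disc of radius $s^N$ in $A\cap B(0,s)$, with $N=2(\nu+1)(2k+3)$. □

## 4. A Safeguarded $\mathcal U$-Newton Method

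### 4.1. A sequential model iteration

Given an integer $Q$, fix nodes in the unit ball on which interpolation by polynomials of degree at most $Q+3$ is uniquely solvable. The *model* of $F$ on $B(z,2r)$ is $\hat F=\sigma\circ P$, where $P$ interpolates $c$ at the corresponding nodes of $B(z,2r)$. It costs $\binom{p+Q+3}{p}$ evaluations.

Interpolation reproduces the Taylor polynomial of $c$ at $z$, and its operator norm does not depend on $z$ or $r$. Hence $c-P=O(r^{Q+4})$ on $B(z,2r)$, uniformly over such balls contained in $B(0,2R)$. Since $\sigma$ is locally Lipschitz, for small $r$ we have

$$|F-\hat F|\le r^{Q+3}\qquad\text{on }B(z,2r). \tag{4.1}$$

**Algorithm 4.1 (Sequential models).** *Let $R>0$, an integer $Q\ge3$ and $r_0>0$ be given. Set $X=B(0,R)$ and $r=r_0$. Repeat:*

1. *Let $z$ be the centroid of $X+B(0,r)$. Build the model $\hat F$ on $B(z,2r)$.*
2. *Let the trial point $y$ minimize $\hat F$ on $B(z,r)$, and evaluate $F(y)$.*
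3. *Put $\mu=\hat F(y)-\min_{B(z,2r)}\hat F$. If $\mu\le r^Q$, call the step* serious *and set $\tau=r^Q$. Otherwise call it* null *and set $\tau=-r^{Q+2}$.*
4. *With $\lambda=r/(3R)$, define*
$$\Gamma=\operatorname{conv}\{w\in B(z,2r):\hat F(w)\le\hat F(y)+\tau\},\qquad X^+=\{x\in X: y+\lambda(x-y)\in\Gamma\}.$$
5. *Update $X\leftarrow X^+$. If the step is serious, also update $r\leftarrow r^2$.*

Several ingredients have precedents. Gebken and Ulbrich [7] minimize higher-order models on rapidly shrinking balls, under a growth condition. Minimization over small balls is studied as an oracle in [5]. Cutting at a centroid is the method of Levin and Newman (see [16]). Volumes and centroids of sets enlarged by a ball are used in contextual search [8, 14].

**Lemma 4.2 (One iteration).** *Let $r$ be small, and let $X$ be compact and convex with $\bar z\in X\subset B(0,R)$. Put $\delta=F(y)-F^*$.*

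*(i) The set $X^+$ contains every $x\in X$ with $F(x)-F^*\le\delta/2$. In particular, $\bar z\in X^+$.*

*(ii) After a null step, $X^+\cap B(z,r)=\emptyset$.*

*(iii) After a serious step, $y\in\Gamma\subset S(r^{Q-2})$.*

*The threshold on $r$ does not depend on $X$.*

*Proof.* Write $\eta=r^{Q+3}$. For $r\le R/3$ we have $B(z,2r)\subset B(0,2R)$, and $\|x-y\|\le3R$ for $x\in X$. So $y+\lambda(x-y)\in B(z,2r)$. Convexity of $F$ and (4.1) give

$$\hat F\big(y+\lambda(x-y)\big)\le\hat F(y)-\lambda\big(F(y)-F(x)\big)+2\eta\qquad(x\in X), \tag{4.2}$$

$$F\le\hat F(y)+\tau+\eta\qquad\text{on }\Gamma. \tag{4.3}$$

(i) Let $F(x)-F^*\le\delta/2$. In a serious step, the right side of (4.2) is at most $\hat F(y)+2\eta\le\hat F(y)+\tau$. In a null step we have $\delta\ge\mu-2\eta\ge r^Q/2$. The right side of (4.2) is then at most
$$\hat F(y)-\frac{r^{Q+1}}{12R}+2\eta\ \le\ \hat F(y)+\tau .$$
In both cases $x\in X^+$.

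(ii) By (4.3), $F<\hat F(y)-\eta$ on $\Gamma$. By the choice of $y$, $F\ge\hat F(y)-\eta$ on $B(z,r)$. So $\Gamma$ misses $B(z,r)$. If $x\in B(z,r)$, then $y+\lambda(x-y)\in B(z,r)$, and hence $x\notin X^+$.

(iii) Since $\tau>0$, we have $y\in\Gamma$. Taking $x=\bar z$ in (4.2) gives $\lambda\delta\le\mu+2\eta\le2r^Q$, so $\delta\le6Rr^{Q-1}$. By (4.3), $F-F^*\le\delta+r^Q+2\eta\le r^{Q-2}$ on $\Gamma$. □

### 4.2. Counting the iterations

Squaring $r$ shrinks the enlarged set $X+B(0,r)$ in the $p-d$ directions normal to $A$. The next theorem shows that the null steps need only account for the remaining $d$ directions.

**Theorem 4.3 (Iteration bound).** *Let $A\ni\bar z$ be any $d$-dimensional affine subspace satisfying Theorem 3.1(i) with exponent $q$. Let $Q\ge5q+2$ and let $r_0$ be small. Then there is a constant $C$ with the following property. If $0<\varepsilon\le1/3$ and $B(0,R)$ contains a $d$-disc of radius $\rho\le1$ on which $F-F^*\le\varepsilon/2$, then Algorithm 4.1 finds a trial point with $F(y)-F^*\le\varepsilon$ within*

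$$\log_2\log(1/\varepsilon)+2.2\,d\,\log(1/\rho)+C \tag{4.4}$$

*iterations.*

*Proof.* By induction, Lemma 4.2 applies at every iteration. Consider the potential
$$\Psi=r^{\,d-p}\operatorname{vol}\big(X+B(0,r)\big).$$

*Null steps.* By Lemma 4.2(ii), the convex set $X^+ +B(0,r)$ does not contain $z$. It therefore lies in a half-space whose boundary passes through the centroid of $X+B(0,r)$. By Grünbaum's inequality [9], such a half-space contains at most the fraction $1-1/e$ of the volume. So $\Psi$ is multiplied by at most $1-1/e$.

*Serious steps.* Each $x\in X^+$ has the form $y+(w-y)/\lambda$ with $w\in\Gamma$. By Lemma 4.2(iii), both $y$ and $w$ are within $r^{(Q-2)/q}\le r^5$ of $A$. Hence
$$\operatorname{dist}(x,A)\le 2r^5/\lambda\le r^3 .$$

Place the origin at $\bar z\in A\cap X^+$. Let $T$ be the linear map that fixes $A$ and multiplies $A^\perp$ by $1/r$. Then $\|Tx-x\|\le r^2$ on $X^+$, and $T$ maps $B(0,r^2)$ into $B(0,r)$. Therefore
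$$T\big(X^++B(0,r^2)\big)\subset X^++B(0,r+r^2)\subset(1+r)\big(X+B(0,r)\big).$$
Since $\det T=r^{d-p}$, taking volumes shows that $\Psi$ is multiplied by at most $(1+r)^p$. The radii at serious steps are $r_0,r_0^2,r_0^4,\dots$, so the product of all these factors is bounded.

Now suppose that $k_0$ null steps and $k_1$ serious steps have been made, and that all their trial points satisfy $F(y)-F^*>\varepsilon$. By Lemma 4.2(i), $X$ still contains the given disc. So $X+B(0,r)$ contains the product of this disc with an orthogonal $(p-d)$-disc of radius $r$. We obtain
$$\rho^d/C\le\Psi\le C(1-1/e)^{k_0},$$
and thus $k_0\le2.2\,d\log(1/\rho)+C$.

If $k_1\ge1$, Lemma 4.2(iii) at the last serious step gives $\varepsilon<r_0^{2^{k_1-1}}$. Hence $k_1\le\log_2\log(1/\varepsilon)+C$. □

*Remark 4.4.* Suppose that $F$ satisfies (1.1) on $B(0,2R)$. Then we may take $A=\operatorname{aff}(\operatorname{argmin}F)$. A fixed $d$-disc of minimizers stays in $X$, so $\Psi$ is bounded below and there are only finitely many null steps. After them, each iteration satisfies $F(y)-F^*\le r$ and squares $r$.

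### 4.3. Connection to $\mathcal U$-Newton

Suitable values of $R$, $Q$ and $r_0$ are unknown. We remove them by the standard device of interleaving countably many runs. Run number $i\ge1$ receives the evaluation slots $2^{i-1}(2l-1)$, $l\ge1$, so its $l$th evaluation has overall index at most $2^il$.

**Algorithm 4.5 (Safeguarded $\mathcal U$-Newton).** *Let $x_0$ be given. In the composite case, go directly to step 2.*

1. *For $j=0,1,\dots$, set $x_{j+1}=N(x_j)$, as long as this update is well-defined and*
$$\|g_{\mathcal U}(x_j)\|+\|h(x_j)\|\le\|g_{\mathcal U}(x_0)\|^{2^{j-1}}. \tag{4.5}$$
*At the first failure, go to step 2.*
2. *Let $F$ be the reduced function at $x_0$ from Section 2. Interleave the runs of Algorithm 4.1 for all integers $Q\ge3$ and all $R,r_0\in\{2^i:i\in\mathbb Z\}$. Drop any run that asks for a point outside the domain of $F$, or whose set $X$ becomes empty.*

The method uses neither the weight $m$ nor the optimal value.

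**Theorem 4.6 (Convergence without a nonsingular $\mathcal U$-Hessian).** *Suppose either that Assumption 1.2 holds and $x_0\in\mathcal M$ is close enough to $\bar x$, or that Assumption 1.3 holds and $x_0\in\mathbb R^n$ is arbitrary. Then Algorithm 4.5 has the following properties.*

*(i) There is $\theta\in(0,1)$ such that $e_k\le\omega(\theta^k)$ for all large $k$.*

*(ii) If the data are Gevrey, there is $\gamma>1$ such that $e_k\le\exp(-\gamma^k)$ for all large $k$. Thus accuracy $\varepsilon$ costs $O(\log\log(1/\varepsilon))$ evaluations.*

*Moreover, under the hypotheses of Theorem 1.6 alone and for $x_0\in\mathcal M$ close enough to $\bar x$, step 1 never fails. The method is then the $\mathcal U$-Newton method.*

*Proof.* (i) Suppose first that step 1 never fails. For $x_0$ close to $\bar x$, the right sides of (4.5) have an arbitrarily small sum. Also $\|x_{j+1}-x_j\|\le2\|h(x_j)\|$ when $x_j$ is near $\bar x$ and $h(x_j)$ is small. So all iterates stay near $\bar x$, and Lemma 2.1 gives $g_{\mathcal U}(x_j)\in\partial f(x_j)$. Therefore
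$$f(x_j)-f(\bar x)\le\|g_{\mathcal U}(x_j)\|\,\|x_j-\bar x\|\le\|g_{\mathcal U}(x_0)\|^{2^{j-1}}.$$
We may assume $\|g_{\mathcal U}(x_0)\|\le e^{-4}$. Then (1.3) gives $e_k\le\exp(-2^k)\le\omega(2^{-k})$ for $k\ge2$.

Otherwise step 2 starts after finitely many evaluations. By Section 2 and Theorem 3.1, one of its runs has parameters satisfying Assumption 2.3 and the hypotheses of Theorem 4.3. That run is never dropped.

By Theorem 3.3, we may apply (4.4) with $\varepsilon=2\omega(t)$ and $\rho=t^N$ for small $t$. By (1.3), $\log\log(1/\varepsilon)\le\log(2/\sqrt t)$. So the run reaches accuracy $2\omega(t)$ within $C\log(1/t)$ iterations.

Each of its iterations uses a fixed number of evaluations, and interleaving costs a fixed factor. Hence, for large $k$,
$$e_k\le2\,\omega(e^{-k/C})\le2\,\omega(e^{-k/(2C)})^2\le\omega(e^{-k/(2C)}).$$

(ii) Let $m_j=(j!)^s$ and take $j=\lfloor t^{-1/s}/e\rfloor$. Then $\omega(t)\le(j^st)^j\le e^{-sj}$. So $\omega(t)\le\exp(-t^{-1/(2s)})$ for small $t$, and (i) applies.

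For the last assertion, nonsingularity of $H(\bar x)$ gives, near $\bar x$ on $\mathcal M$,
$$\|x-\bar x\|\le C\|g_{\mathcal U}(x)\|,\qquad\|g_{\mathcal U}(x)\|+\|h(x)\|\le C\|x-\bar x\|.$$
Together with Theorem 1.6, these bound the left side of (4.5) by $(C\|g_{\mathcal U}(x_0)\|)^{2^j}$. So (4.5) holds for all $j$ once $\|g_{\mathcal U}(x_0)\|\le C^{-2}$. □

In (ii), grouping a fixed number of evaluations into one iteration makes the convergence of the values R-quadratic.

## 5. Optimality of the Rate

### 5.1. A matching lower bound

We now allow an evaluation to reveal the whole germ of the function at the chosen point. The proof uses a resisting oracle in the manner of [16], built so as to stay in $\mathcal C(m)$.

Fix an even function $b\ge0$, supported in $[-1,1]$, with integral $1$ and $|b^{(j)}|\le C^{j+1}(j!)^2$. A multiple of $\exp(-1/(1-t^2))$ will do. We use the following consequence of $\omega(\ell^2)\le m_j\ell^{2j}$ and $j!\le\sqrt{m_j}$:

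$$\omega(\ell^2)^{1/2}\,\ell^{-j}\,(j!)^2\le j!\,m_j\qquad(\ell>0,\ j\ge0). \tag{5.1}$$

**Theorem 5.1 (Lower bound).** *For every weight $m$ and every deterministic method, there is a convex $f:\mathbb R\to\mathbb R$, locally of class $\mathcal C(m)$ and with a minimizer, that has the following property. For every rational starting point there is $\theta\in(0,1)$ such that $e_k\ge\omega(\theta^k)$ for all large $k$.*

Such an $f$ satisfies Assumption 1.2 with $\mathcal M=\mathbb R$, and Assumption 1.3 with $\sigma$ the identity.

*Proof.* Interleave the runs from all rational starting points, and call the resulting queries $x_0,x_1,\dots$. It suffices to prove the bound for this single sequence.

Put $\ell_k=10^{-k}$ and $a_k=\ell_k^2\,\omega(\ell_k^2)^{1/2}$, so that $a_{k+1}\le a_k/100$. Given signs $s_k=\pm1$, define
$$t_0=0,\qquad t_{k+1}=t_k+s_k\ell_k,\qquad I_k=[t_k-6\ell_k,\ t_k+6\ell_k].$$
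Let $\mu_k$ be the measure consisting of two rescaled copies of $b$, each of half-width $\ell_k$ and mass $(a_k-a_{k+1})/2$, centered at
$$t_k-\frac{a_{k+1}}{a_k-a_{k+1}}\,s_k\ell_k\ \pm\ 4\ell_k .$$
The two copies lie in $I_k$, one on each side of $I_{k+1}$.

Adding to $\mu_k$ a point mass $a_{k+1}$ at $t_{k+1}$ gives total mass $a_k$ and barycenter $t_k$. By telescoping, $\sum_{i\ge k}\mu_i$ is supported in $I_k$, with mass $a_k$ and barycenter $t_k$. Define the convex function
$$f(x)=\sum_{k\ge0}\int|x-y|\,d\mu_k(y).$$

By (5.1), the $j$th derivative of the density of $\mu_k$ is bounded by $\ell_kC^{j+1}j!\,m_j$. Summing over $k$ shows that $f''$, and hence $f$, is locally of class $\mathcal C(m)$. The point $\bar x=\lim t_k$ has equal mass on its two sides, so it is a minimizer.

Outside $I_{k+1}$, the terms of index greater than $k$ add up to $a_{k+1}|x-t_{k+1}|$. There, $f$ depends only on $s_0,\dots,s_k$. The two possible intervals $I_{k+1}$ are disjoint. We can therefore choose the signs inductively: once $x_k$ has been determined by the earlier answers, pick $s_k$ so that $x_k\notin I_{k+1}$.

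Outside $I_{k+2}$, the function $f$ increases away from $\bar x$ with slope at least $a_{k+2}$. The points $x_0,\dots,x_k$ lie outside $I_{k+1}$, hence at distance at least $\ell_{k+2}$ from $I_{k+2}$. With $\ell=\ell_{k+2}$ and $k$ large, their errors are thus at least
$$\ell^3\,\omega(\ell^2)^{1/2}\ \ge\ \omega(\ell^2)=\omega(100^{-k-2}).\qquad\square$$

**Corollary 5.2 (The Gevrey classes are the exact range).** *For a weight $m$, the following are equivalent.*

*(i) Some deterministic method reaches accuracy $\varepsilon$ in $O(\log\log(1/\varepsilon))$ evaluations on every problem satisfying Assumption 1.2, from all starting points on $\mathcal M$ close enough to $\bar x$.*

*(ii) There are $C$ and $s$ such that $m_j\le C^j(j!)^s$ for all $j$.*

*The same equivalence holds for Assumption 1.3, with arbitrary starting points.*

*Proof.* Theorem 4.6 shows that (ii) implies (i).

Conversely, (i) and Theorem 5.1 give $\omega(\theta^k)\le\exp(-\gamma^k)$ for some $\theta<1<\gamma$ and all large $k$. By monotonicity, there are $a,t_*\in(0,1)$ such that $\omega(t)\le\exp(-t^{-a})$ for $t\le t_*$.

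By log-convexity, $m_j=\omega(t)t^{-j}$ at $t=m_j/m_{j+1}$. Since $\omega\le1$, it follows that
$$m_j\le\max\Big\{t_*^{-j},\ \sup_{t>0}\,t^{-j}e^{-t^{-a}}\Big\}=\max\big\{t_*^{-j},\ (j/(ae))^{j/a}\big\}\le C^j(j!)^{1/a}.\qquad\square$$

### 5.2. The role of the relative interior

Theorem 1.6 does not assume $0\in\operatorname{ri}\partial f(\bar x)$, and Theorem 4.6 does not assume that $H(\bar x)$ is nonsingular. For general partly smooth functions and the evaluations of Section 1.3, the two hypotheses cannot be dropped together.

The next statement covers methods that see the germs of $\bar f$ and $\Phi$ at points of $\mathcal M$. These germs determine $\mathcal U$, $\mathcal V$, $g_{\mathcal U}$ and $H$. It does not cover methods that use the whole subdifferential or evaluate $f$ off $\mathcal M$.

**Theorem 5.3 (Failure without the relative interior condition).** *Let $\mathcal M=\{x\in\mathbb R^2:x_2=x_1^2\}$. For every weight $m$ and every deterministic method of this kind, there is a finite convex $f$ with the following properties. It is partly smooth relative to $\mathcal M$, with $\bar f$ of class $\mathcal C(m)$, and it has a minimizer on $\mathcal M$. From every rational starting point on $\mathcal M$, we have $e_k\ge\omega(k^{-17})$ for all large $k$.*

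By (1.3), this is incompatible with (1.2) for every $\theta<1$.

*Proof.* We first construct the restriction $G(t)=f(t,t^2)$, and take $\bar f(x)=G(x_1)$. After interleaving as before, it suffices to prove $e_k\ge\omega(k^{-16})$ for one sequence of queries.

Let $\chi$ take values in $[0,1]$, equal $1$ on $[-1,1]$, vanish outside $[-2,2]$, and satisfy $|\chi^{(j)}|\le C^{j+1}(j!)^2$. Put
$$n_i=4^{2^i},\qquad\ell_i=n_i^{-2},\qquad a_i=\ell_{i+1}\,\omega(\ell_{i+1}^2)^{1/2},\qquad t_0=0 .$$
Given $t_0,\dots,t_i$, define
$$G_i(t)=a_i+\sum_{l<i}(a_l-a_{l+1})\Big(1-\chi\Big(\frac{t-t_{l+1}}{\ell_{l+1}}\Big)\Big).$$
The interval $[t_i-\ell_i,t_i+\ell_i]$ contains more than $n_i$ disjoint closed intervals of length $4\ell_{i+1}$. Choose one, $J_i$, that avoids the first $n_i$ queries made on $G_i$. Let $t_{i+1}$ be its center.

By (5.1), the limit $G$ of the $G_i$ is of class $\mathcal C(m)$, and each of its derivatives is bounded. It is nonnegative and vanishes at $\bar t=\lim t_i$. Outside $J_i$ we have $G=G_i\ge a_i$. So the first $n_i$ queries on $G$ are those made on $G_i$, and they have values at least $a_i$. For large $i$ and $n_{i-1}<k\le n_i$, this gives
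$$e_k\ge a_i\ge\omega(\ell_{i+1}^2)=\omega(n_{i-1}^{-16})\ge\omega(k^{-16}).$$

It remains to extend $G$. Fix $K>\frac12\sup|G''|$, and let $f$ be the largest convex minorant of
$$W(x)=G(x_1)+K\max\{x_1^2-x_2,0\}.$$
Then $0\le f\le W$. An affine minorant of $W$ that is exact at $(t,t^2)$ must be tangent to $G$ along $\mathcal M$. So it has the form
$$G(t)+G'(t)(x_1-t)+s\,(2tx_1-t^2-x_2).$$
By Taylor's formula, this function minorizes $W$ exactly when $\kappa(t)\le s\le K$, where
$$\kappa(t)=\max\Big\{0,\ \sup_{\xi\in\mathbb R}\ -\!\int_0^1(1-\alpha)\,G''(t+\alpha\xi)\,d\alpha\Big\}<K .$$
The function $\kappa$ is continuous because $G'''$ is bounded. Hence $f(t,t^2)=G(t)$, and
$$\partial f(t,t^2)=\{(G'(t),0)+s\,(2t,-1):\ \kappa(t)\le s\le K\}.$$
This is a segment of positive length, normal to $\mathcal M$ and continuous in $t$. So $f$ is partly smooth relative to $\mathcal M$, and $(\bar t,\bar t^2)$ is a minimizer. □
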